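\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}

\title{The Age-Optimal Update Rate \\ in the Erlang Loss System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how often a single Poisson source should update through a non-preemptive pool of $c$ exponential servers with unit rate and no waiting room, i.e., through the M/M/c/c or Erlang loss system. Updates never wait in this system, so one may expect the age of information (AoI) to be smallest in saturation, where the update rate is infinite. We prove that saturation minimizes the mean AoI if and only if $c\le 6$. For $c\ge7$, a finite rate is strictly better. As $c\to\infty$, every optimal rate equals $c+(\gamma+o(1))c^{5/8}$ with an explicit constant $\gamma\approx1.645$. The optimal pool is thus slightly overloaded, by a margin that lies outside the classical square-root regime. The minimum mean AoI is $\sqrt{\pi/(2c)}+1/(3c)+\Theta(c^{-9/8})$, whereas saturation doubles the second term. The exponent $5/8$ also governs the minimization of age violation probabilities at thresholds proportional to $c^{-1/2}$. The proofs rest on an exact comparison identity for an absorbing Markov chain, and on an expansion of the AoI distribution in terms of the mean and autocovariance of the server occupancy, which holds uniformly from critical load to saturation.
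\end{abstract}

\section{Introduction}
\label{sec:intro}
Many monitoring applications pass their samples through a pool of processors or parallel links before the samples can be used. A camera, for instance, may send frames to a bank of inference engines, with a frame being dropped if no engine is free. The usual measure of timeliness in such systems is the age of information (AoI), the time since the most recent of the delivered samples was taken \cite{kaul,survey}. The simplest control available to the source is its update rate. The choice of this rate is the question with which the queueing analysis of AoI began: in the first-come-first-served M/M/1 queue, the mean AoI is minimized at a load of about $0.53$, because at higher loads updates grow old in the buffer \cite{kaul}.

In this paper, we ask the same question for the Erlang loss system, in which an update either starts service at once on one of $c$ exponential servers or is blocked. There is no buffer in which to grow old. The delay of an admitted update does not depend on the load, and the throughput increases with the update rate. It therefore seems that the source should saturate the pool, so that each server receives a new update the moment it becomes free. We show that, for the mean AoI, this is correct for up to six servers and wrong for seven or more. We then locate the optimal rate for large pools.

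The closest work is that of Akar and Ulukus \cite{akar}, who use an absorbing Markov chain (AMC) to obtain the AoI distribution of the Erlang loss system in matrix-exponential form, for the non-preemptive (NP) policy studied here and for two preemptive policies. Their formulas evaluate the AoI for given parameters. They optimize numerically the number of servers and the division of a fixed rate budget between two sources, but they consider neither the choice of the total rate nor the regime in which the rate and the pool grow together.

The neighboring bufferless models with exponential service all favor saturation. The mean AoI decreases with the update rate in the M/M/1/1 system \cite{costa} and in the M/M/$\infty$ system \cite{kam}, which are the two extreme cases of our model. Saturation is also optimal for the preemptive parallel servers of \cite{yates}; see Remark~\ref{rem:preempt}. For the M/G/1/1 system with blocking, Najm, Yates, and Soljanin \cite{najm} show that a finite rate is optimal exactly when the coefficient of variation of the service time exceeds one, which excludes the exponential distribution.

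In the generate-at-will setting, it is known that keeping the servers busy can be suboptimal. A source can gain by waiting after a short service time \cite{sun}, or by spacing its transmissions over two servers \cite{akardual}. These policies time each update using the history of the system. Our source has no feedback and chooses only the intensity of a Poisson process. Finally, the classical many-server regime for Erlang systems places the offered load within $O(\sqrt c)$ of $c$ \cite{jagerman,halfin}, and the optimum found here lies outside this window. To our knowledge, neither the existence of a finite optimal rate in the M/M/c/c system nor its scaling has been reported before.

Our contributions, all for a single source, the NP policy, and exponential service with unit rate, are as follows:
\begin{itemize}
\item We derive an exact identity for the difference between the mean AoI at a finite rate and in saturation. It shows that saturation is optimal if and only if $c\le6$ (Theorem~\ref{thm:threshold}). The threshold is the point at which Ramanujan's $Q$-function crosses $3$.
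\item We expand the AoI distribution as $c\to\infty$, uniformly over all update rates $\lambda\ge c-\sqrt c$ (Theorem~\ref{thm:expansion}). The expansion shows that idle servers raise the age, whereas fluctuations of the occupancy lower it.
\item We prove that every rate minimizing the mean AoI is $c+(\gamma+o(1))c^{5/8}$, and we find $\gamma$ and three terms of the minimum. The same exponent, with another constant, holds for the violation probability at the threshold $y/\sqrt c$ for fixed $y>0$ (Theorem~\ref{thm:optimal}).
\item The gain in the mean is of second order, but the gain in the far tail is larger. At the mean-optimal rate, the limiting ratio of the AoI tail to the tail in saturation is of order $c^{-3/8}$ (Proposition~\ref{prop:tail}).
\end{itemize}

Section~\ref{sec:prel} collects notation and facts on the $Q$-function, and Section~\ref{sec:model} describes the system. Section~\ref{sec:analysis} treats first a fixed number of servers and then the many-server limit. Section~\ref{sec:numerical} gives two numerical examples, and Section~\ref{sec:conclusions} concludes.

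\section{Preliminaries}
\label{sec:prel}
\subsection{Notation}
For positive sequences, $a\ll b$ means $a/b\to0$ and $a\sim b$ means $a/b\to1$. We put $x_c=(\log c)/\sqrt c$. The symbol $\tO(c^{p})$ denotes a quantity bounded in absolute value by $Cc^{p}(\log c)^C$ for all large $c$, with an absolute constant $C$. A quantity is {\em negligible} if it is $O(c^{-K})$ for every $K$. Both notions are uniform over update rates $\lambda\ge c-\sqrt c$ and over time arguments in $[0,x_c]$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

\subsection{Ramanujan's $Q$-function}
Let
\begin{align}
q_j=\prod_{l=0}^{j-1}\Big(1-\frac lc\Big),\qquad Q=Q(c)=\sum_{j=1}^c q_j,
\end{align}
so that $q_0=q_1=1$ and $q_j=0$ for $j>c$. The function $Q$ is increasing, with $Q(6)=2.774\ldots$ and $Q(7)=3.018\ldots$, and $Q(c)=\sqrt{\pi c/2}-1/3+O(c^{-1/2})$ \cite{flajolet}. We also define
\begin{align}
f_j=c\int_0^\infty(1+x)^{c-j}\e^{-cx}\dd x\quad(0\le j\le c),\qquad d_j=f_j-f_{j+1}\quad(0\le j<c).
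\end{align}

\begin{lemma}
\label{lem:Q}
We have $f_0=1+Q$ and $d_j=1-jf_{j+1}/c>0$; in particular, $d_0=1$. Moreover,
\begin{align}
\sum_{j=1}^{c-1}d_j=Q-1,\qquad \sum_{j=1}^{c-1}q_{j+1}d_j=\frac{Q-1}{2},\qquad d_{j+1}\le\frac{c}{c+2}\,d_j\quad(0\le j\le c-2). \label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
We have $f_c=1$, and integration by parts gives $f_j=1+(1-j/c)f_{j+1}$. This yields the formula for $d_j$, as well as $q_jf_j=\sum_{l\ge j}q_l$. Hence $f_0=1+Q$ and $f_1=Q$, and the first sum telescopes. Since $lq_l=c(q_l-q_{l+1})$,
\[
\sum_{j=0}^{c-1}q_{j+1}d_j=Q-\frac1{2c}\sum_{l=1}^c l(l-1)q_l=Q-\frac12\sum_{l=1}^c(l-1)(q_l-q_{l+1})=\frac{Q+1}{2},
\]
and the term $j=0$ equals $1$. Finally, $d_j=c\int_0^\infty x(1+x)^{c-j-1}\e^{-cx}\dd x$ is positive, and it is log-convex in $j$ by the Cauchy--Schwarz inequality. The largest ratio $d_{j+1}/d_j$ is therefore $d_{c-1}/d_{c-2}=c/(c+2)$.
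\end{proof}

\section{System Model}
\label{sec:model}
A source generates time-stamped updates according to a Poisson process with rate $\lambda$. An update that finds one of the $c$ servers idle is served at once and is delivered to the monitor on completion. Otherwise, it is lost. Service times are independent and exponentially distributed with rate $\mu=1$. For general $\mu$, one replaces $\lambda$ by $\lambda/\mu$ and divides all ages by $\mu$. The AoI $\Delta(t)$ is $t$ minus the largest time stamp delivered by time $t$, and $\Delta$ denotes its steady-state version.

Unless stated otherwise, the system is stationary. The number $Y(t)$ of busy servers is a birth-death process and hence reversible. The probabilities $\pi_k$ that exactly $k$ servers are {\em idle} satisfy
\begin{align}
\lambda\pi_{k+1}=(c-k)\pi_k,\qquad 0\le k\le c, \label{eq:pi}
\end{align}
with $\pi_{c+1}=0$. We write
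\begin{align}
B=\pi_0,\qquad I=c-\E[Y(0)],\qquad \ell=\lambda B=\lambda-c+I
\end{align}
for the blocking probability, the mean number of idle servers, and the rate of lost updates. By \eqref{eq:pi}, the number of idle servers decreases with $\lambda$ in the likelihood ratio order, so $I$ decreases with $\lambda$.

Call an update {\em new} if it is generated after time $0$, and {\em old} otherwise. Let $T$ be the first time at which a new update is delivered. Up to a null set, the events $\{\Delta(x)>x\}$ and $\{T>x\}$ coincide, so that
\begin{align}
\PP(\Delta>x)=\PP(T>x). \label{eq:forward}
\end{align}
This forward view of the age is standard; see, e.g., \cite[Section V]{cao}. It provides two benchmarks.

\paragraph{{\em Saturation:}} As $\lambda\to\infty$, the pool is full at time $0$ with probability tending to one, and freed servers are refilled after a vanishing delay. Each server must finish one old and one new update. Thus $\Delta$ converges in distribution to a variable $\Delta_\infty$ with
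\begin{align}
\PP(\Delta_\infty>x)=(1+x)^c\e^{-cx},\qquad
\E[\Delta_\infty]=\frac{1+Q}{c}=\sqrt{\frac{\pi}{2c}}+\frac{2}{3c}+O(c^{-3/2}). \label{eq:sat}
\end{align}

\paragraph{{\em Infinitely many servers:}} Attach a service time to every update, including the blocked ones. The number of new updates whose time stamp plus service time is at most $x$ is Poisson with mean $\lambda(x-1+\e^{-x})$. Therefore,
\begin{align}
\PP(\Delta>x)\ge\e^{-\lambda(x-1+\e^{-x})},\qquad
\E[\Delta]\ge g(\lambda):=\int_0^\infty\e^{-\lambda(x-1+\e^{-x})}\dd x. \label{eq:floor}
\end{align}
The function $g$ is the mean AoI of the M/M/$\infty$ system. It is decreasing, and
\begin{align}
g(\lambda)=\frac1\lambda\sum_{j\ge0}\prod_{l=1}^j\frac{\lambda}{\lambda+l}=\sqrt{\frac{\pi}{2\lambda}}+\frac1{3\lambda}+O(\lambda^{-3/2}). \label{eq:g}
\end{align}
The series adds up the mean times spent with $j$ new updates in service before the first of them is delivered. The expansion for $\lambda\to\infty$ follows from Laplace's method.

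\begin{remark}[Preemptive policies]
\label{rem:preempt}
Suppose that an arrival to a full pool replaces a random update or the stalest one, as in \cite{akar,yates}. Completions occur at rate at most $c$, so $\PP(T>x)\ge\e^{-cx}$. This bound is approached as $\lambda\to\infty$, since all old updates are then replaced in vanishing time. Hence saturation is optimal for every $c$ under these policies.
\end{remark}

\section{Analytical Model}
\label{sec:analysis}
\subsection{The Absorbing Markov Chain}
For $t<T$, let $X(t)=(k,j)$ if $k$ servers are idle and $j$ servers hold new updates, where $k+j\le c$. We call $j$ the {\em level}. The AMC $X(t)$ starts in $(k,0)$ with probability $\pi_k$, has the rates in Table~\ref{tab:rates}, and is absorbed at time $T$. No state is visited twice. These are the dynamics of the second stage of the AMC of \cite{akar}, here started from the stationary occupancy.

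\begin{table}[ht]
\caption{Transition rates of $X(t)$ out of the state $(k,j)$}
\label{tab:rates}
\centering
\begin{tabular}{|l|c|c|}
\hline
Event & To & Rate\\ \hline\hline
An old update is delivered & $(k+1,j)$ & $c-k-j$\\ \hline
A new update is admitted & $(k-1,j+1)$ & $\lambda 1_{\{k\ge1\}}$\\ \hline
A new update is delivered & absorption & $j$\\ \hline
\end{tabular}
\end{table}

Let $w_j(k)$ be the mean time spent in $(k,j)$, and let $n_j(k)$ be the probability that level $j$ is entered at this state. Quantities indexed outside the state space are zero. Then $n_0(k)=\pi_k$, $n_j(k)=\lambda w_{j-1}(k+1)$ for $j\ge1$, and
\begin{align}
\big(c-k+\lambda1_{\{k\ge1\}}\big)w_j(k)=(c-k-j+1)w_j(k-1)+n_j(k). \label{eq:balance}
\end{align}
Define $u(k,j)$ by $u(0,j)=0$ and, for $k\ge1$,
\begin{align}
(\lambda+c-k)u(k,j)=\lambda d_j+(c-k-j)u(k+1,j)+\lambda u(k-1,j+1). \label{eq:u}
\end{align}
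Thus $u(k,j)$ is the mean reward collected from $(k,j)$ until the pool fills or the chain is absorbed, when reward accrues at rate $\lambda d_l$ at level $l$.

\begin{lemma}[Comparison identity]
\label{lem:identity}
For all $c\ge1$ and $\lambda>0$,
\begin{align}
\lambda c\,\big(\E[\Delta]-\E[\Delta_\infty]\big)=\sum_{k\ge1}k\pi_k\,u(k,0)-\sum_{j\ge1}\sum_{k\ge1}n_j(k)\,u(k,j). \label{eq:identity}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma_j=\sum_kw_j(k)$, and let $r_j=\sum_kn_j(k)$ be the probability of reaching level $j$. Then $\E[\Delta]=\sum_j\sigma_j$, $r_0=1$, and $r_j-r_{j+1}=j\sigma_j$. The two expressions $d_j=1-jf_{j+1}/c$ and $d_j=f_j-f_{j+1}$ give
\[
d_j(c\sigma_j-r_j)=c\sigma_j+f_{j+1}r_{j+1}-f_jr_j .
\]
Put $m_j(k)=cw_j(k)-n_j(k)$. Summing over $j<c$ and using $f_cr_c=c\sigma_c$, we obtain
\begin{align}
\sum_{j<c}\sum_k d_j\,m_j(k)=c\,\E[\Delta]-f_0=c\,\big(\E[\Delta]-\E[\Delta_\infty]\big). \label{eq:msum}
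\end{align}
By \eqref{eq:balance}, $m_j(0)=0$. We claim that, for $k\ge1$,
\begin{align}
(\lambda+c-k)m_j(k)-(c-k-j+1)m_j(k-1)-\lambda m_{j-1}(k+1)=
\begin{cases}k\pi_k,&j=0,\\-n_j(k),&j\ge1.\end{cases} \label{eq:m}
\end{align}
Indeed, by \eqref{eq:balance}, the first two terms on the left add up to
\[
cn_j(k)-\big[(\lambda+c-k)n_j(k)-(c-k-j+1)n_j(k-1)\big].
\]
For $j=0$, the bracket equals $(c-k)\pi_k$ by \eqref{eq:pi}. For $j\ge1$, it equals $n_j(k)+\lambda n_{j-1}(k+1)$, by \eqref{eq:balance} at the state $(k+1,j-1)$. Since $cn_j(k)-\lambda n_{j-1}(k+1)=\lambda m_{j-1}(k+1)$, the claim follows.

Now multiply \eqref{eq:m} by $u(k,j)$ and sum over all states with $k\ge1$. By \eqref{eq:u} and $m_j(0)=u(0,j)=0$, the left side becomes $\lambda\sum_{j,k}d_jm_j(k)$. Together with \eqref{eq:msum}, this proves \eqref{eq:identity}.
\end{proof}

\subsection{The Seven-Server Threshold}
We now state our main result for a fixed number of servers.

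\begin{theorem}
\label{thm:threshold}
Consider the single-source M/M/c/c system under the NP policy. For fixed $c$, as $\lambda\to\infty$,
\begin{align}
\E[\Delta]=\E[\Delta_\infty]+\frac{3-Q(c)}{2\lambda^2}+O(\lambda^{-3}). \label{eq:heavy}
\end{align}
If $c\le6$, then $\E[\Delta]>\E[\Delta_\infty]$ for every finite $\lambda$. If $c\ge7$, then $\E[\Delta]$ attains its minimum at a finite $\lambda$, and this minimum is strictly smaller than $\E[\Delta_\infty]$.
\end{theorem}
\begin{proof}
{\em Step 1: A change of variables.} Let $\tau_j(k)=q_{k+j}/q_k$, and define $z_j(k)$ by
\[
cw_j(k)=\pi_k\big(\tau_j(k)+z_j(k)/\lambda\big),\qquad z_{-1}\equiv0 .
\]
By \eqref{eq:pi},
\begin{align}
n_j(k)=\pi_k\tau_j(k)+\pi_{k+1}z_{j-1}(k+1)/c. \label{eq:n}
\end{align}
We substitute these expressions into \eqref{eq:balance} and use $(c-k-j+1)\tau_j(k-1)=(c-k+1)\tau_j(k)$. This gives $z_j(0)=z_{j-1}(1)$ and, for $k\ge1$,
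\begin{align}
z_j(k)=\frac{\lambda}{\lambda+c-k}\Big[k\tau_j(k)+\Big(1-\frac{j}{c-k+1}\Big)z_j(k-1)\Big]+\frac{c-k}{\lambda+c-k}\,z_{j-1}(k+1). \label{eq:z}
\end{align}
In particular, the $z_j(k)$ are non-negative and bounded in $\lambda$. By \eqref{eq:n}, the right side of \eqref{eq:identity} equals $\sum_{k\ge1}\pi_kR_k$, where
\begin{align}
R_k=k\,u(k,0)-\sum_{j=1}^{c-k}\tau_j(k)u(k,j)-\frac1c\sum_{j=0}^{c-k}z_j(k)u(k-1,j+1). \label{eq:R}
\end{align}
The last sum vanishes for $k=1$.

{\em Step 2: Large $\lambda$.} We have $\pi_1=c/\lambda+O(\lambda^{-2})$ and $\pi_k=O(\lambda^{-2})$ for $k\ge2$. By \eqref{eq:u}, the function $u$ is bounded in $\lambda$ and $u(1,j)=d_j+O(1/\lambda)$. Since $\tau_j(1)=q_{j+1}$, Lemma~\ref{lem:Q} gives $R_1=1-(Q-1)/2+O(1/\lambda)$, which proves \eqref{eq:heavy}. For $c\ge7$ we have $Q>3$, so $\E[\Delta]$ approaches its limit from below. It is continuous in $\lambda$ and at least $1/\lambda$ by \eqref{eq:floor} and \eqref{eq:g}, so its minimum is attained.

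{\em Step 3: $c\le6$ and $\lambda\le c-1$.} Here $\E[\Delta]\ge g(c-1)>\E[\Delta_\infty]$, by \eqref{eq:floor} and the left part of Table~\ref{tab:check}.

{\em Step 4: $c\le6$ and $\lambda>c-1$.} We show that every $R_k$ is positive. By Lemma~\ref{lem:Q}, $d_{j+1}\le\frac34d_j$. Backward induction along the transitions in \eqref{eq:u} then gives
\begin{align}
u(k,j+1)\le\tfrac34u(k,j). \label{eq:shift}
\end{align}
The quantity $\tau_j(k)$ increases with $c$ and decreases with $k$. Comparing with $c=6$ and $k=2$, we get, for $k\ge2$,
\begin{align}
\sum_{j\ge1}\tau_j(k)u(k,j)\le\Big(\frac12+\frac3{16}+\frac3{64}+\frac3{512}\Big)u(k,0)<\frac34u(k,0). \label{eq:first}
\end{align}
For $k=1$, we use \eqref{eq:u}, \eqref{eq:d}, and $(c-1-j)\tau_j(1)=(c-1)\tau_j(2)$ to obtain
\[
(\lambda+c-1)R_1=\lambda\,\frac{3-Q}{2}+(c-1)\Big[u(2,0)-\sum_{j\ge1}\tau_j(2)u(2,j)\Big].
\]
This is positive by $Q<3$ and \eqref{eq:first}.

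It remains to bound the last sum in \eqref{eq:R} for $k\ge2$. The function $u(\cdot,1)$ is non-decreasing. To see this, couple two pools that differ only by additional old updates in one of them; their levels agree until the fuller pool fills or both are absorbed. Starting from $(k,0)$, the chain collects a mean reward of $d_0=1$ at level $0$ and then enters level $1$ with at least $k-1$ idle servers. Hence $u(k,0)\ge1+u(k-1,1)$. Also, reward is collected at each level for a mean time of at most $1/\lambda$, so $u(k-1,1)\le\sum_{j\ge1}d_j=Q-1$. These two bounds give $u(k-1,1)\le\frac{Q-1}{Q}u(k,0)$, and \eqref{eq:shift} yields
\begin{align}
u(k-1,j+1)\le\Big(\frac34\Big)^j\,\frac{Q-1}{Q}\,u(k,0). \label{eq:second}
\end{align}

Next, \eqref{eq:z} is a convex combination. For $2\le c\le6$ and $\lambda>c-1$, its second weight is at most $(c-k)/(2c-1-k)\le(6-k)/(11-k)$, and the coefficients in its bracket are largest at $c=6$. By induction, $z_j(k)\le\bar z_j(k)$ for any array with $\bar z_{-1}\equiv0$, $\bar z_j(0)=\bar z_{j-1}(1)$, and, for $k\ge1$,
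\begin{align}
\bar z_j(k)\ge\max\Big\{a,\ \frac{5a+(6-k)\bar z_{j-1}(k+1)}{11-k}\Big\},\quad
a=k\prod_{l=0}^{j-1}\frac{6-k-l}{6}+\Big(1-\frac j{7-k}\Big)\bar z_j(k-1). \label{eq:zbar}
\end{align}
Table~\ref{tab:z} lists such an array, obtained by evaluating \eqref{eq:zbar} row by row and rounding each entry up. With
\[
C_k=\frac{Q-1}{cQ}\sum_{j=0}^{c-k}\Big(\frac34\Big)^j\bar z_j(k),
\]
the bounds \eqref{eq:first} and \eqref{eq:second} give $R_k>(k-\frac34-C_k)u(k,0)$. Table~\ref{tab:check} shows that $C_2<5/4$ and that $C_k<9/4$ for $k\ge3$. Hence $R_k>0$, and Lemma~\ref{lem:identity} completes the proof.
\end{proof}

\begin{table}[ht]
\caption{An array $\bar z_j(k)$ satisfying \eqref{eq:zbar}}
\label{tab:z}
\centering
\begin{tabular}{c|ccccccc}
\toprule
$j\backslash k$&0&1&2&3&4&5&6\\ \midrule
0&0&1&3&6&10&15&21\\
1&1&2.34&4.45&6.78&8.47&7.73&\\
2&2.34&3.29&4.49&4.90&3.54&&\\
3&3.29&3.21&3.02&1.86&&&\\
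4&3.21&2.10&1.09&&&&\\ \bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Constants in the proof of Theorem~\ref{thm:threshold}. The values of $g$ are rounded down and all others are rounded up.}
\label{tab:check}
\centering
\begin{tabular}{c|cc|ccccc}
\toprule
$c$&$g(c-1)$&$\E[\Delta_\infty]$&$C_2$&$C_3$&$C_4$&$C_5$&$C_6$\\ \midrule
2&1.718&1.250&0.50&&&&\\
3&1.097&0.963&1.00&0.95&&&\\
4&0.858&0.805&1.22&1.53&1.38&&\\
5&0.724&0.703&1.22&1.67&1.97&1.81&\\
6&0.637&0.630&1.12&1.56&1.96&2.22&2.24\\ \bottomrule
\end{tabular}
\end{table}

\subsection{The AoI Distribution with Many Servers}
For large $c$, we express the AoI distribution through the occupancy process. Let $A(t)$ and $D(t)$ count the admissions and the departures in $(0,t]$, so that $Y(t)-Y(0)=A(t)-D(t)$. Define
\begin{align}
v(t)=\E\big[(Y(t)-Y(0))^2\big],\qquad h(t)=\E\big[c-Y(t)\mid Y(0)=c\big].
\end{align}
The first of the next two lemmas relates these functions, and the second controls the sample paths.

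\begin{lemma}
\label{lem:v}
For all $c$ and $\lambda$, we have $\ell I+\operatorname{Var}Y(0)=c-I$ and $\ell h(t)\le c$. Moreover,
\begin{align}
v'(t)+v(t)=2(c-I)-2\ell h(t). \label{eq:ode}
\end{align}
\end{lemma}
\begin{proof}
Let $V(t)=\operatorname{Cov}(Y(0),Y(t))$, so that $v(t)=2V(0)-2V(t)$. The drift of $Y$ is $\lambda-\lambda1_{\{Y=c\}}-Y$. By reversibility, $\operatorname{Cov}(Y(0),1_{\{Y(t)=c\}})=B(I-h(t))$. Hence $V'=-\ell(I-h)-V$, which is equivalent to
\[
v'+v=2\big(\ell I+V(0)\big)-2\ell h.
\]
Now $v(0)=h(0)=0$, and $v'(0)$ is the mean jump rate $2(c-I)$ of $Y$. This proves both identities. A monotone coupling of the initially full pool with the stationary pool gives $h\le I$, so $\ell h\le\ell I\le c$.
\end{proof}

\begin{lemma}
\label{lem:good}
For $\lambda\ge c-\sqrt c$, there is an event $G$, whose complement has negligible probability, on which, for all $t\le x_c$,
\begin{align}
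c-Y(t)=\tO(c^{1/2}),\qquad D(t)=ct+\tO(c^{1/4}),\qquad Y(t)-Y(0)=\tO(c^{1/4}). \label{eq:good}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:pi}, $\pi_{k+1}\le(1-c^{-1/2})\pi_k$ for $k\ge2\sqrt c$. Hence $c-Y(0)\le\sqrt c\,(3+\log^2c)$ except with negligible probability.

Write $D(t)=P(\int_0^tY(s)\dd s)$ with a unit-rate Poisson process $P$. By the exponential maximal inequality, $|P(s)-s|\le c^{1/4}\log^2c$ for all $s\le cx_c$, except with negligible probability. Then $D(x_c)=\tO(c^{1/2})$, which gives the first estimate. Consequently $\int_0^tY(s)\dd s=ct+\tO(1)$, which gives the second.

The arrivals contain a Poisson substream $N$ of rate $c-\sqrt c$. By the same inequality, we may assume that $N(t)=ct+\tO(c^{1/4})$ on $[0,x_c]$. Suppose that $t_1<t_2\le x_c$ and $Y(t_2)<Y(t_1)$, and let $s$ be the last time in $(t_1,t_2]$ at which $Y$ jumps down from the value $Y(t_1)$. No arrival in $(s,t_2]$ is blocked, so
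\[
Y(t_1)-Y(t_2)\le1+\big(D(t_2)-D(s)\big)-\big(N(t_2)-N(s)\big)=\tO(c^{1/4}).
\]
This bounds the largest decrease of $Y$ on $[0,x_c]$. By reversibility, the largest increase has the same distribution.
\end{proof}

We can now state the expansion of the AoI distribution.

\begin{theorem}
\label{thm:expansion}
Consider the single-source M/M/c/c system under the NP policy. As $c\to\infty$, uniformly in $\lambda\ge c-\sqrt c$ and $0\le x\le x_c$,
\begin{align}
\PP(\Delta>x)&=\e^{-cx^2/2}\Big[1+\frac{cx^3}{3}+\frac{Ix^2}{2}-\frac12\int_0^x(x-t)v(t)\dd t\Big]+\tO(c^{-3/4}) \label{eq:exp1}\\
&=\e^{-cx^2/2}\Big[1+\frac{cx^3}{6}+\frac{Ix^2}{2}+\frac\ell2\int_0^x(x-t)^2h(t)\dd t\Big]+\tO(c^{-3/4}). \label{eq:exp2}
\end{align}
Moreover, $\E[\Delta]$ equals the integral over $[0,\infty)$ of either main term, up to an error $\tO(c^{-5/4})$.
\end{theorem}
\begin{proof}
{\em Step 1: A product formula.} Given the path of $Y$, each departure removes a uniformly chosen update in service, independently of the earlier choices. Until a new update departs, exactly $A(s)$ of the updates in service at time $s$ are new. By \eqref{eq:forward},
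\begin{align}
\PP(\Delta>x)=\E[\Pi],\qquad\Pi=\prod_s\Big(1-\frac{A(s)}{Y(s-)}\Big)\in[0,1],
\end{align}
where $s$ runs over the departure epochs in $(0,x]$. Put
\[
Z=\sum_s\frac{A(s)}{Y(s-)},\qquad\xi=Z-\frac{cx^2}{2}.
\]
All variables whose moments are taken below are bounded by fixed polynomials in $c$ and $D(x_c)$, and $D(x_c)$ is dominated by a Poisson variable with mean $cx_c$. By the Cauchy--Schwarz inequality, the complement of $G$ therefore contributes negligibly to these moments.

{\em Step 2: Expansion on $G$.} By \eqref{eq:good}, the sum $Z$ has $\tO(c^{1/2})$ terms, and each satisfies $A(s)/Y(s-)=s+\tO(c^{-3/4})$. The sum of their cubes is $\tO(c^{-1})$. The sum of their squares is
\[
\int_0^xs^2\dd D(s)+\tO(c^{-3/4})=\frac{cx^3}{3}+\tO(c^{-3/4}).
\]
Hence
\begin{align}
\log\Pi=-\frac{cx^2}{2}-\xi-\frac{cx^3}{6}+\tO(c^{-3/4}). \label{eq:log}
\end{align}
Replacing the denominators $Y(s-)$ by $c$ changes $Z$ by $\tO(c^{-1/2})$. At a departure epoch, $A(s)=D(s-)+Y(s-)-Y(0)$, and $\sum_sD(s-)=D(x)(D(x)-1)/2$. Therefore,
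\begin{align}
\xi=x\big(D(x)-cx\big)+\frac1c\int_0^x\big(Y(s-)-Y(0)\big)\dd D(s)+\tO(c^{-1/2}). \label{eq:xi}
\end{align}
In particular, $\xi=\tO(c^{-1/4})$ on $G$. Since $cx^3=\tO(c^{-1/2})$, Taylor expansion of the exponential of \eqref{eq:log} gives
\begin{align}
\PP(\Delta>x)=\e^{-cx^2/2}\Big[1-\frac{cx^3}{6}-\E[\xi]+\frac12\E[\xi^2]\Big]+\tO(c^{-3/4}). \label{eq:taylor}
\end{align}

{\em Step 3: The two moments of $\xi$.} Departures have intensity $Y(s-)$, and $\E[A(s)]=(c-I)s$ by stationarity. Thus $\E[Z]=\int_0^x\E[A(s)1_{\{Y(s)>0\}}]\dd s$, and $\E[\xi]=-Ix^2/2$ up to a negligible term.

For the second moment, consider the martingale $M(t)=D(t)-\int_0^tY(s)\dd s$, and let
\[
U=xM(x)+\int_0^x\big(Y(t)-Y(0)\big)\dd t.
\]
By \eqref{eq:xi} and \eqref{eq:good}, on $G$,
\[
\xi-U=\frac1c\int_0^x\big(Y(s-)-Y(0)\big)\dd M(s)+\tO(c^{-1/2}).
\]
The first term on the right has second moment $c^{-2}\,\E\int_0^x(Y(s)-Y(0))^2Y(s)\dd s=\tO(c^{-1})$. Hence $\|\xi-U\|_2=\tO(c^{-1/2})$. Since $\|\xi\|_2=\tO(c^{-1/4})$, it follows that $\E[\xi^2]=\E[U^2]+\tO(c^{-3/4})$.

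We compute $\E[U^2]$ exactly. First, $\E[M(x)^2]=(c-I)x$. Second, by stationarity,
\[
\E\Big[\Big(\int_0^x(Y(t)-Y(0))\dd t\Big)^2\Big]=\int_0^x\!\!\int_0^x\frac{v(s)+v(t)-v(|t-s|)}{2}\dd s\dd t=\int_0^xt\,v(t)\dd t.
\]
Third, write
\[
M(t)=\Big[\frac{A(t)+D(t)}{2}-\int_0^tY(s)\dd s\Big]-\frac{Y(t)-Y(0)}{2}.
\]
Time reversal on $[0,t]$ preserves the bracket and changes the sign of $Y(t)-Y(0)$, so their product has mean zero. By the martingale property, $\E[M(x)(Y(t)-Y(0))]=-v(t)/2$ for $t\le x$. Altogether,
\[
\E[U^2]=(c-I)x^3-\int_0^x(x-t)v(t)\dd t .
\]
Since $Ix^3=\tO(c^{-1})$, substitution into \eqref{eq:taylor} proves \eqref{eq:exp1}.

{\em Step 4: The second form and the mean.} By Lemma~\ref{lem:good}, both $I$ and $v(t)$ are $\tO(c^{1/2})$. Integrating \eqref{eq:ode} gives $v(t)=2ct-2\ell\int_0^th(s)\dd s+\tO(1)$, which turns \eqref{eq:exp1} into \eqref{eq:exp2}.

The error terms integrate to $\tO(c^{-5/4})$ over $[0,x_c]$. Beyond $x_c$, the integrals of the main terms are negligible, because $I\le c$, $v\le c^2$, and $\ell h\le c$. Finally, from any state, the mean time to absorption is at most $2+1/\lambda\le3$: it suffices to wait for a free server, then for an arrival, and then for its service. Thus $\int_{x_c}^\infty\PP(\Delta>x)\dd x\le3\,\PP(\Delta>x_c)$, which is negligible by \eqref{eq:log} and Lemma~\ref{lem:good}.
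\end{proof}

Formula \eqref{eq:exp2} contains two non-negative terms that depend on the update rate. One is proportional to the mean number $I$ of idle servers, and the other to the loss rate $\ell$. The optimal rate balances them.

\subsection{The Optimal Update Rate}
Let $\delta=\lambda-c$ be the excess of the update rate over the capacity of the pool. For a standard Brownian motion $W$ and $\theta\ge0$, define
\[
H_\theta(s)=\E\Big[\sup_{0\le r\le s}\big(\sqrt2\,W(r)-\theta r\big)\Big],\quad
J_\theta(y)=\frac12\int_0^y(y-s)^2H_\theta(s)\dd s,\quad
\kappa(\theta)=\int_0^\infty\e^{-y^2/2}J_\theta(y)\dd y.
\]
These quantities are positive for $s,y>0$. The reflection principle gives $H_0(s)=2\sqrt{s/\pi}$, and hence
\begin{align}
J_0(y)=\frac{16\,y^{7/2}}{105\sqrt\pi},\qquad\kappa(0)=\frac{2^{5/4}\,\Gamma(1/4)}{21\sqrt\pi}. \label{eq:kappa}
\end{align}

\begin{lemma}
\label{lem:idle}
Let $c\to\infty$ with $\delta\gg\sqrt c$. Then $I\sim c/\delta$, $\ell\sim\delta$, and $\sup_tv(t)=O(c/\delta+c^2/\delta^2)$. If in addition $\delta/c^{3/4}\to\theta\in[0,\infty)$, then $c^{-1/4}h(s/\sqrt c)$ converges to $H_\theta(s)$ for each $s\ge0$ and is $O(\sqrt s)$ uniformly in $s$ and $c$.
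\end{lemma}
\begin{proof}
Since $\pi_{k+1}\le(c/\lambda)\pi_k$, the number of idle servers is stochastically dominated by a geometric variable with mean $c/\delta$. Thus $\E[(c-Y(0))^2]=O(c/\delta+c^2/\delta^2)=o(c)$, which also gives the bound on $v$. As $\ell=\delta+I$, the first identity of Lemma~\ref{lem:v} reads $\delta I=c-I-\E[(c-Y(0))^2]$. Hence $I\sim c/\delta$ and $\ell\sim\delta$.

Now start the pool full, and let $S(t)$ be the number of departures minus the number of all arrivals in $(0,t]$. Then
\[
c-Y(t)=S(t)-\min_{0\le r\le t}S(r),\qquad S(t)=\widehat M(t)-\delta t-\int_0^t(c-Y(r))\dd r,
\]
where $\widehat M$ is a martingale with unit jumps and predictable quadratic variation $\int_0^t(\lambda+Y(r))\dd r$. The drift of $S$ is non-positive, so $c-Y(t)\le2\sup_{r\le t}|\widehat M(r)|$. Doob's inequality gives
\begin{align}
\|c-Y(t)\|_2\le4\sqrt{(\lambda+c)t}, \label{eq:doob}
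\end{align}
which proves the $O(\sqrt s)$ bound.

By \eqref{eq:doob}, $\int_0^{s/\sqrt c}(c-Y(r))\dd r\to0$ in mean. The martingale $c^{-1/4}\widehat M(s/\sqrt c)$ therefore has vanishing jumps and predictable quadratic variation tending to $2s$. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{ethier}, it converges weakly to $\sqrt2\,W(s)$. Hence $c^{-1/4}S(s/\sqrt c)$ converges weakly to $\sqrt2\,W(s)-\theta s$. The reflection map is continuous, and the reflected limit at time $s$ has the law of $\sup_{r\le s}(\sqrt2\,W(r)-\theta r)$. The means converge because \eqref{eq:doob} gives uniform integrability.
\end{proof}

\begin{proposition}[Three overload regimes]
\label{prop:regimes}
Let $\mathcal E=\E[\Delta]-\sqrt{\pi/(2c)}-1/(3c)$, and let $c\to\infty$.
\begin{enumerate}
\item[(i)] If $c^{1/2}\ll\delta\ll c^{3/4}$, then $\displaystyle\mathcal E\sim\frac{\sqrt{\pi/8}}{\delta\sqrt c}+\frac{\kappa(0)\,\delta}{c^{7/4}}$.
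\item[(ii)] If $\delta/c^{3/4}\to\theta\in(0,\infty)$, then $\mathcal E\sim\theta\kappa(\theta)/c$.
\item[(iii)] If $\delta\gg c^{3/4}$, then $\mathcal E\sim1/(3c)$, as in saturation.
\end{enumerate}
\end{proposition}
\begin{proof}
Integrating \eqref{eq:exp2} with $x=y/\sqrt c$ and $t=s/\sqrt c$ gives, for all $\lambda\ge c-\sqrt c$,
\begin{align}
\mathcal E=\sqrt{\frac\pi8}\,\frac{I}{c^{3/2}}+\frac{\ell}{2c^{7/4}}\int_0^\infty\!\e^{-y^2/2}\int_0^y(y-s)^2\,\frac{h(s/\sqrt c)}{c^{1/4}}\dd s\dd y+\tO(c^{-5/4}). \label{eq:excess}
\end{align}
In cases (i) and (ii), the double integral tends to $2\kappa(\theta)$ by Lemma~\ref{lem:idle} and dominated convergence, with $\theta=0$ in case (i). The two terms in (i) have a product of order $c^{-9/4}$. Their sum is thus at least of order $c^{-9/8}$ and absorbs the error term. This proves (i). In case (ii), the second term of \eqref{eq:excess} dominates.

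In case (iii), Lemma~\ref{lem:idle} shows that $I$ and $\sup_tv(t)$ are $o(\sqrt c)$. Integrating \eqref{eq:exp1} gives $\E[\Delta]=\sqrt{\pi/(2c)}+2/(3c)+o(1/c)$.
\end{proof}

Our main result on the optimal update rate follows.

\begin{theorem}
\label{thm:optimal}
Consider the single-source M/M/c/c system under the NP policy. For $c\ge7$, let $\lambda^*_c$ be any update rate minimizing $\E[\Delta]$. As $c\to\infty$,
\begin{align}
\lambda^*_c=c+(\gamma+o(1))\,c^{5/8},\qquad\gamma=\Big(\frac{21\pi}{2^{11/4}\,\Gamma(1/4)}\Big)^{1/2}=1.644\ldots, \label{eq:rate}
\end{align}
and
\begin{align}
\min_{\lambda>0}\E[\Delta]=\sqrt{\frac{\pi}{2c}}+\frac1{3c}+\frac{\eta+o(1)}{c^{9/8}},\qquad\eta=\frac{\sqrt{\pi/2}}{\gamma}=0.762\ldots. \label{eq:min}
\end{align}
Moreover, for fixed $y>0$ and all large $c$, the violation probability $\PP(\Delta>y/\sqrt c)$ attains its minimum at a finite rate. Any choice of minimizing rates satisfies
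\begin{align}
\lambda-c\sim\Big(\frac{105\sqrt\pi}{32}\Big)^{1/2}y^{-3/4}\,c^{5/8}. \label{eq:violation}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:kappa}, $\gamma^2=\sqrt{\pi/8}/\kappa(0)$. Writing $\delta=b\,\gamma c^{5/8}$, Proposition~\ref{prop:regimes}(i) becomes
\begin{align}
\mathcal E\sim\frac\eta2\Big(b+\frac1b\Big)c^{-9/8}. \label{eq:b}
\end{align}
The choice $b=1$ shows that an optimal rate has $\mathcal E\le(\eta+o(1))c^{-9/8}$. This rules out each of the following along any subsequence of optimal rates.
\begin{enumerate}
\item[(a)] $\lambda\le c-\sqrt c$. Here $\E[\Delta]\ge g(c-\sqrt c)$, and \eqref{eq:g} gives $\mathcal E\ge(\sqrt{\pi/8}-o(1))/c$.
\item[(b)] $c-\sqrt c\le\lambda\le c+c^{9/16}$. Since $I$ decreases with $\lambda$, Lemma~\ref{lem:idle} gives $I\ge(1-o(1))c^{7/16}$. The second term of \eqref{eq:excess} is non-negative, so $\mathcal E\ge(\sqrt{\pi/8}-o(1))c^{-17/16}$.
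\item[(c)] $\delta/c^{3/4}\to\theta\in(0,\infty]$. Here $\mathcal E$ is positive and of order $1/c$, by Proposition~\ref{prop:regimes}(ii) and (iii).
\end{enumerate}
The optimal rates therefore satisfy $c^{1/2}\ll\delta\ll c^{3/4}$, and \eqref{eq:b} forces $b\to1$. This proves \eqref{eq:rate} and \eqref{eq:min}.

For the violation probability, put $\mathcal E_y=\e^{y^2/2}\,\PP(\Delta>y/\sqrt c)-1-y^3/(6\sqrt c)$. If $\delta\gg\sqrt c$ and $\delta/c^{3/4}\to\theta\in[0,\infty)$, then \eqref{eq:exp2} and Lemma~\ref{lem:idle} give
\begin{align}
\mathcal E_y\sim\frac{y^2}{2\delta}+\frac{J_\theta(y)\,\delta}{c^{5/4}}, \label{eq:Ey}
\end{align}
since the right side is at least of order $c^{-5/8}$ and absorbs the error $\tO(c^{-3/4})$. The order $c^{-5/8}$ is attained at $\delta=c^{5/8}$.

In the three ranges above, $\mathcal E_y$ is much larger. It is at least of order $c^{-1/2}$ in (a), by \eqref{eq:floor}. It is at least of order $c^{-9/16}$ in (b), by \eqref{eq:exp2}. It is of order $c^{-1/2}$ in (c), by \eqref{eq:Ey} if $\theta<\infty$ and by \eqref{eq:exp1} if $\theta=\infty$. For large $c$, the minimization may thus be restricted to the compact interval $[c+c^{9/16},c+c^{3/4}]$, where the minimum is attained by continuity. The minimizers satisfy \eqref{eq:Ey} with $\theta=0$. As before, the two terms in \eqref{eq:Ey} must be asymptotically equal, which gives \eqref{eq:violation}.
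\end{proof}

\subsection{Discussion}
By \eqref{eq:sat} and \eqref{eq:min}, the relative gain in the mean AoI over saturation is asymptotic to $\frac13\sqrt{2/(\pi c)}$. The next result shows that the gain is larger in the far tail. It also identifies, for $\lambda>c$, the polynomial factor in the NP tail that was observed numerically in \cite{akar}.

\begin{proposition}[Far tail]
\label{prop:tail}
For fixed $c$ and $\lambda>c$,
\begin{align}
\lim_{x\to\infty}\frac{\PP(\Delta>x)}{\PP(\Delta_\infty>x)}=B\Big(\frac{\lambda}{\lambda-1}\Big)^c. \label{eq:tail}
\end{align}
At $\lambda=\lambda_c^*$, this limit is asymptotic to $\e\,\gamma\,c^{-3/8}$ as $c\to\infty$.
\end{proposition}
\begin{proof}
The Laplace transform of $\PP(T>x)$, with argument $s$, is a finite sum over the paths of $X(t)$ through the transient states. Each state on a path contributes a factor $1/(s+\nu)$, where $\nu$ is its total outgoing rate. We have $\nu=c$ in the $c+1$ states $(0,j)$, and $\nu\ge\lambda>c$ in all other states. The rightmost pole is therefore at $s=-c$. Only the path $(0,0),(1,0),(0,1),(1,1),\ldots,(0,c)$ gives this pole the order $c+1$. Its contribution is
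\[
\frac{B}{s+c}\prod_{j=0}^{c-1}\frac{c-j}{s+c}\cdot\frac{\lambda}{s+\lambda+c-1}.
\]
Partial fractions give $\PP(T>x)\sim B(\lambda/(\lambda-1))^cx^c\e^{-cx}$, and \eqref{eq:tail} follows from \eqref{eq:sat}. At $\lambda_c^*$, we have $B=\ell/\lambda\sim\gamma c^{-3/8}$ and $(\lambda/(\lambda-1))^c\to\e$.
\end{proof}

\begin{remark}[Why idle servers help]
The exponent $5/8$ has the following informal explanation. The age is determined in a window of length about $c^{-1/2}$, which contains about $\sqrt c$ admissions. In saturation, a new update enters only when an old one leaves, so the admission rate falls from $c$ to $c-j$ once $j$ new updates are in service. A reserve of idle servers shields the admissions from this decline, unless the reserve is exhausted within the window. The occupancy moves by about $c^{1/4}$ in the window, so a reserve of mean size $I$ is exhausted with probability about $c^{1/4}/I$. The reserve itself costs $I$ in throughput. The total loss of admission rate is then of order $I+\sqrt c\cdot c^{1/4}/I$. This is smallest for $I$ of order $c^{3/8}$, which corresponds to $\delta\sim c/I$ of order $c^{5/8}$.
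\end{remark}

\section{Numerical Results}
\label{sec:numerical}
We give two small examples, obtained from the AMC in Table~\ref{tab:rates} and from \eqref{eq:tail}. They are not used in the proofs.

\begin{example}
For $c=10$, we have $Q=3.660\ldots$, so the coefficient of $\lambda^{-2}$ in \eqref{eq:heavy} is about $-0.330$. The mean AoI is approximately $0.466045$ at $\lambda=50$, $0.466005$ at $\lambda=100$, and $0.466022$ in saturation. The non-monotonicity is present, but it is very small at this pool size. The scales $c^{1/2}$, $c^{5/8}$, and $c^{3/4}$ separate only as $c^{1/8}$, so \eqref{eq:rate} should not be used as a numerical rule for small pools.
\end{example}

\begin{example}
For $c=8$, the limiting ratio \eqref{eq:tail} is approximately $0.914$ at $\lambda=16$ and $0.786$ at $\lambda=10$. Thus, for sufficiently large thresholds, a source that exceeds the capacity of the pool by only $25\%$ has an age violation probability about $21\%$ lower than a source that saturates it.
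\end{example}

\section{Conclusions}
\label{sec:conclusions}
We have studied the choice of the update rate for a single Poisson source in the non-preemptive Erlang loss system with exponential service times. Saturation minimizes the mean AoI exactly when the pool has at most six servers. For large pools, the optimal rate exceeds the capacity by $(\gamma+o(1))c^{5/8}$, which leaves on the order of $c^{3/8}$ servers idle and blocks a vanishing fraction of the updates. Compared with saturation, this rate halves the second term of the mean AoI and reduces the far tail by a factor of order $c^{3/8}$.

Several questions remain open. We have not shown that the optimal rate is unique for each $c\ge7$, nor that the mean AoI is monotone in the rate for $c\le6$. Our proofs use exponential service times, and we do not know how the threshold and the exponent change for other distributions. It would also be of interest to extend Theorem~\ref{thm:expansion} to the multi-source model of \cite{akar}, where the total rate and its division among the sources could then be optimized together.

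\end{document}
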